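# THE TAIL CONSTANT OF THE PINNED BROWNIAN SHEET FOR EVERY CONTINUOUS DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $F$ be a continuous distribution function on $\mathbb R^k$, $k\ge2$, and let $W_F$ be the Gaussian limit of its empirical process. With no further assumption on $F$, we prove that
$$\lambda^{-2(k-1)}e^{2\lambda^2}P\{\sup W_F>\lambda\}\to c(F)\qquad(\lambda\to\infty)$$
for an explicit $c(F)\ge0$. This follows from an approximation whose error bound holds uniformly in $F$. When $c(F)=0$, the approximation still gives the order of the tail to within a power of $\log\lambda$. For $k=2$, every power of $\lambda$ between 0 and 2 occurs. The asymptotically best constant in the distribution-free upper bound is $\sup_Fc(F)$. It equals $4^{k-1}/(k-1)!$ for $k\le4$, and is smaller by a factor exponential in $k$ for $k\ge5$. The approximation also holds for samples of size $n\ge\lambda^{120k}$.

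*Key words and phrases.* Kolmogorov–Smirnov statistics, pinned Brownian sheet, tails of suprema, copulas.

## 1. Introduction.

For a sample from a continuous distribution function (d.f.) $F$ on $\mathbb R^k$, the one-sided Kolmogorov–Smirnov statistic $T_n=\sup_x\sqrt n(F_n(x)-F(x))$ converges in law to the supremum $M_F$ of a pinned Brownian sheet. On the line, $P\{M_F>\lambda\}=e^{-2\lambda^2}$. For $k\ge2$ the law depends on $F$, and attention has centred on its tail. Kiefer (1961) found the exponential rate. Adler and Brown (1986) proved that, for large $\lambda$,
$$c'(F)\lambda^{2(k-1)}e^{-2\lambda^2}\le P\{M_F>\lambda\}\le C'(k)\lambda^{2(k-1)}e^{-2\lambda^2}.\tag{1.1}$$
Their upper bound holds for every $F$. Their lower bound requires $F$ to increase at a positive rate in each coordinate near some point of the median surface $\{F=\frac12\}$, with continuous partial derivatives if $k>2$. They identified the worst $F$ in the plane, found no counterpart in higher dimensions, and raised the possibility of noninteger powers of $\lambda$.

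Later work has followed two lines. Talagrand (1994) developed upper bounds with sharp powers of $\lambda$, and unspecified constants, for general Gaussian and empirical processes. Exact asymptotics have been found for regular $F$. Hogan and Siegmund (1986) obtained the constant $4\log2$ for the uniform law on the square. The double sum method gives the constant as an integral over the median surface; see Piterbarg (1996), and Chan and Lai (2006), who also treat moderate deviations of $T_n$. Bai and Kalaj (2021) cover further classes of $F$. To our knowledge, all these exact results need a local expansion of $F$ along the median surface, and none is uniform over all $F$.

We remove both restrictions. Let $g_F$ be the density of the image of the measure $\prod_i\partial_iF(x)\,dx$ under the map $F$. We shall see that $g_F$ has a right-continuous version with left limits, and that for every continuous $F$
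$$\lim_{\lambda\to\infty}\frac{P\{M_F>\lambda\}}{\lambda^{2(k-1)}e^{-2\lambda^2}}=c(F):=8^{k-1}\,\frac{g_F(\frac12-)+g_F(\frac12)}2.\tag{1.2}$$
The lower bound in (1.1) holds with a positive constant if and only if $g_F(\frac12)>0$. In the plane, with $X$ distributed according to $F$,
$$c(F)=4\left[P\{F(X)<\tfrac12\}-P\{F(X)>\tfrac12\}\right].\tag{1.3}$$

Our main result, Theorem 4.1, is finer than (1.2). It is uniform in $F$, and it determines the order of the tail for every $F$ to within a factor $(\log\lambda)^{k-1}$. In Section 5 we use it to exhibit noninteger powers, and to show that an example of Adler and Brown carries an additional logarithm. In Section 6 we prove that the asymptotically best upper constant in (1.1) is $\sup_Fc(F)$, and that this equals $4^{k-1}/(k-1)!$ precisely when $k\le4$. For $k\ge5$ we bound it on both sides but do not evaluate it. Section 7 returns to $T_n$.

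The proof passes through the expected supremum of a family of likelihood ratios. This quantity is familiar from the constants of Pickands (1969) and as the Wills functional (Vitale, 1996). In Section 3 we evaluate it one coordinate at a time, a device used by Cairoli (1970) and Goodman (1976). Smoothness is replaced by a property that every d.f. has: $\partial_iF$ is nondecreasing in each coordinate other than the $i$th. Section 2 contains the facts needed about $g_F$. First we fix the notation.

Put $I=[0,1]$, $K=\{1,\dots,k\}$ and $\mathbf 1=(1,\dots,1)$. After transforming the coordinates, we may take $F$ to be a copula, that is, a d.f. on $I^k$ with uniform marginals. Let $\mu$ be its law. Let $Z$ be the continuous centred Gaussian field with covariance $F(x\wedge y)$, and set
$$W_F(x)=Z(x)-F(x)Z(\mathbf 1),\qquad M_F=\sup_{I^k}W_F.$$
The increments of $Z$ and of $W_F$ between $x$ and $y$ have variance at most
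$$d(x,y):=\mu([0,x]\,\triangle\,[0,y])\le\|x-y\|_1.\tag{1.4}$$
The letters $\xi,\xi_1,\xi_2$ denote independent standard normal variables. Unless otherwise stated, the constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on $k$. We use Dudley's entropy bound and the Borell–TIS inequality in their usual forms (Adler and Taylor, 2007).

## 2. The density $g_F$ and two special cases.

For a copula $F$, choose the version
$$\partial_iF(x)=P\{X_j\le x_j\text{ for all }j\ne i\mid X_i=x_i\}$$
supplied by a regular conditional distribution. It takes values in $[0,1]$, and is nondecreasing and right continuous in $x_j$ for $j\ne i$. For $S\subset K$ define
$$\nu_S(f)=\int f(x)\prod_{i\in S}\partial_iF(x)\prod_{i\in S}dx_i,\qquad\text{with }x_j=1\text{ for }j\notin S.\tag{2.1}$$
In particular, $\nu_\emptyset(f)=f(\mathbf 1)$. Write $\nu=\nu_K$. If $X^1,\dots,X^k$ are independent with law $\mu$, then conditioning on $V=(X^1_1,\dots,X^k_k)$ gives
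$$\nu(f)=E\{f(V);\mathcal E\},\qquad \mathcal E=\{X^j_i\le X^i_i\text{ for all }i,j\}.\tag{2.2}$$

**LEMMA 2.1.** *The image of $\nu$ under $F$ has a density $g_F$ with values in $[0,1]$. On $(0,1)$ it is right continuous, has left limits, and satisfies $g_F(p-)\le g_F(p)$. If $k=2$, then*
$$g_F(p)=P\{F(X)\le p\}-p.\tag{2.3}$$

PROOF. For $k=1$ we have $g_F=1$. For $k\ge2$ write $x=(x',s)$. If $p<F(x',1)$, let $\tau_p(x')=\max\{s:F(x',s)\le p\}$. This is the right-continuous inverse of the d.f. of the measure $\partial_kF(x',s)\,ds$. Changing variables in (2.1), we obtain the density
$$g_F(p)=\int_{I^{k-1}}1\{p<F(x',1)\}\prod_{i<k}\partial_iF(x',\tau_p(x'))\,dx'.$$
As a function of $p$, the integrand is right continuous, and it is nondecreasing until it drops to zero at $F(x',1)$. Dominated convergence gives the right continuity and the left limits. The drops at a given $p$ contribute at most $\nu_{K\setminus\{k\}}\{F=p\}$, which is zero by the result in dimension $k-1$. Hence $g_F(p-)\le g_F(p)$.

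For $k=2$ the integral equals $P\{X_1>p,\ F(X)\le p\}$. This is (2.3), since $F(X)\le X_1$. ∎

We set $g_F=0$ off $(0,1)$. The probability in (2.3) is Kendall's distribution function. The next lemma concerns ordinal sums and Archimedean copulas, for which see Nelsen (2006). When $k=2$, part (b) is a formula of Genest and Rivest (1993).

**LEMMA 2.2.** *Let $k\ge2$.*

(a) *Given $0\le a<a+t\le1$, let $\tilde F$ put mass $t$ on $[a,a+t]^k$ as a scaled copy of $F$, and spread the remaining mass uniformly over the rest of the main diagonal. Then $g_{\tilde F}(a+tp)=t^{k-1}g_F(p)$ for $0<p<1$, and $g_{\tilde F}=0$ off $[a,a+t]$.*

(b) *Let $F(x)=\chi^{-1}(\sum_i\chi(x_i))$ be an Archimedean copula, with $\chi'$ continuous and negative on $(0,1)$. Then*
$$g_F(p)=\frac{(\chi(p)/|\chi'(p)|)^{k-1}}{(k-1)!}.$$

PROOF. (a) Almost surely on $\mathcal E$, no two of the $k$ points are comparable in the coordinatewise order. A diagonal point outside the block is comparable with every point of the support. So all $k$ points lie in the block, and scaling (2.2) gives the result.

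(b) Where $F>0$ we have $\partial_iF=\chi'(x_i)/\chi'(F)$ almost everywhere. Substitute $t_i=\chi(x_i)$ in (2.1) and integrate over the simplices $\sum t_i=\chi(p)$. ∎

## 3. The unpinned sheet.

Call $F$ *smooth* if it is the d.f. of a measure on $I^k$ with a continuous, strictly positive density, whose one-dimensional marginal densities are at most one. The total mass may be less than one. In this section $F$ is smooth, $\partial_iF$ is the ordinary derivative, and $Z$, $d$ and $\nu_S$ are defined as before. No constant will depend on the density, so the restriction can be removed later.

Fix $\theta\ge3$, $J=\theta^2/2$ and $0\le\kappa\le J$. A continuous $\phi:I^k\to[0,1]$ is *admissible* if $\phi e^{\kappa F}$ is nondecreasing in every coordinate. Put
$$L(x)=e^{\theta Z(x)-JF(x)},\qquad \Lambda(\phi)=\Lambda_\theta(\phi)=E\sup_{I^k}\phi L,$$
$$B(\phi)=\kappa J^{k-1}\nu(\phi)+\sum_{S\subsetneq K}J^{|S|}\nu_S(\phi).$$

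**THEOREM 3.1.** *For smooth $F$, admissible $\phi$ and any $a>0$,*
$$\Lambda(\phi)\le C\sum_{S\subset K}J^{|S|}\nu_S(\phi),\tag{3.1}$$
$$|\Lambda(\phi)-J^k\nu(\phi)|\le C(k,a)\{B(\phi)\log\theta+\theta^{-a}\}.\tag{3.2}$$

Three lemmas precede the proof. The first is a crude bound.

**LEMMA 3.1.** *Let $U$ be a continuous centred Gaussian field on $I^m$ with $E(U(x)-U(y))^2\le\theta^2\|x-y\|_1$. Then*
$$E\sup_x\exp\{U(x)-\tfrac12\operatorname{var}U(x)\}\le C(m)\theta^{2m}.$$
*In particular, $\Lambda_\theta(1)\le C\theta^{2k}$.*

PROOF. Divide $I^m$ into $\lceil\theta^2\rceil^m$ equal cubes. For a cube $Q$ with corner $x_0$, change measure by the density $\exp\{U(x_0)-\frac12\operatorname{var}U(x_0)\}$. The expected supremum over $Q$ becomes
$$E\sup_Q\exp\{U(x)-U(x_0)-\tfrac12\operatorname{var}(U(x)-U(x_0))\}.$$
After $Q$ is rescaled to $I^m$, the increments have variance at most $\|x-y\|_1$. The entropy bound and the Borell–TIS inequality therefore bound this expectation by $C(m)$. Sum over the cubes. ∎

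The second lemma shows that an extra weight, evaluated at the maximiser, may be moved inside the maximum if it is slightly reduced.

**LEMMA 3.2.** *Let $\phi,\psi,\psi_*$ take values in $[0,1]$, and suppose that $\psi_*(x)\le\psi(y)$ whenever $d(x,y)\le\delta$. If $\hat x$ maximises $\phi L$ over a finite set $\Gamma$, then*
$$E(\phi\psi L)(\hat x)\ge E\max_\Gamma\phi\psi_*L-C\theta^{4k}e^{-\theta^2\delta/8}.$$

PROOF. Take $x\in\Gamma$. If $d(x,\hat x)\le\delta$, then $(\phi\psi_*L)(x)\le(\phi\psi L)(\hat x)$. Otherwise we use $(\phi\psi_*L)(x)\le(L(x)L(\hat x))^{1/2}$, which follows from the definition of $\hat x$. With $U(x,y)=\theta(Z(x)+Z(y))/2$ we have
$$(L(x)L(y))^{1/2}=e^{-\theta^2d(x,y)/8}\exp\{U(x,y)-\tfrac12\operatorname{var}U(x,y)\}.$$
Now apply Lemma 3.1 on $I^{2k}$. ∎

The third lemma shows that, for monotone weights, the reduction costs little.

**LEMMA 3.3.** *Let $\psi:I^k\to[0,1]$ be continuous and nondecreasing, and let $\delta>0$. There is a continuous nondecreasing $\psi_*\ge0$ such that $\psi_*(x)\le\psi(y)$ whenever $d(x,y)\le\delta$, and such that, for admissible $\phi$,*
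$$\nu(\phi(\psi-\psi_*))\le\delta\sum_{j=1}^k\{\kappa\nu(\phi\psi)+\nu_{K\setminus\{j\}}(\phi\psi)\}.\tag{3.3}$$

PROOF. Obtain $\sigma_j(x)$ from $x$ by lowering the $j$th coordinate as far as possible without decreasing $F$ by more than $\delta$. The map $\sigma_j$ is continuous, because the density is positive. It preserves order, because $\mu\{z\le x:z_j>t\}$ is nondecreasing in $x$. Set
$$\psi_0=\psi,\qquad \psi_j=\psi_{j-1}\circ\sigma_j,\qquad \psi_*=\psi_k.$$
If $d(x,y)\le\delta$, the $j$th coordinate of $\sigma_j(x)$ is at most $y_j$. Also $\sigma_1\circ\dots\circ\sigma_k(x)\le\sigma_j(x)$ for every $j$. Hence $\psi_*(x)\le\psi(y)$.

Fix positive values of all coordinates but the $j$th. Parametrise the resulting line by $p=F(x)\in[0,p_1]$, and put $f=\phi\prod_{i\ne j}\partial_iF$. Since $e^{\kappa p}f(p)$ is nondecreasing,
$$\sup_{p\ge u}f(p)\le f(p_1)+\kappa\int_u^{p_1}f.$$
On this line $\psi_j(p)=\psi_{j-1}((p-\delta)^+)$. Fubini's theorem and $\psi_{j-1}\le\psi$ give
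$$\int_0^{p_1}f\,(\psi_{j-1}-\psi_j)\,dp=\int d\psi_{j-1}(u)\int_u^{(u+\delta)\wedge p_1}f\,dp\le\delta\Big\{(f\psi)(p_1)+\kappa\int_0^{p_1}f\psi\,dp\Big\}.$$
Integrate over the other coordinates and sum over $j$. ∎

PROOF OF THEOREM 3.1. We use induction on $k$. When $k=0$ the cube is a point, $\Lambda(\phi)=\phi=\nu_\emptyset(\phi)$, and there is nothing to prove. Let $k\ge1$. By approximating $\phi$ with convex combinations of $\phi$ and 1, we may assume that $\phi>0$.

Write $x=(x',s)$, $K'=K\setminus\{k\}$ and $r=\partial_kF$. For $s>0$ the section $F(\cdot,s)$ is smooth, and its sheet is $Z(\cdot,s)$. We mark the corresponding quantities with a superscript $s$. Since $r$ is nondecreasing in $x'$, both $\phi(\cdot,s)$ and $(\phi r)(\cdot,s)$ are admissible for the section. For $S\subset K'$,
$$\nu^1_S(\phi)=\nu_S(\phi),\qquad\int_0^1\nu_S^s(\phi r)\,ds=\nu_{S\cup\{k\}}(\phi).\tag{3.4}$$
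Consequently $J\int_0^1B^s(\phi r)\,ds\le B(\phi)$.

Fix a finite ordered set $\Gamma\subset I^{k-1}$. Let $\hat x_s$ be the first maximiser of $(\phi L)(\cdot,s)$ in $\Gamma$, and define
$$Y_s=(\phi L)(\hat x_s,s),\quad \bar Y_s=\sup_{t\le s}Y_t,\quad r_s=r(\hat x_s,s),\quad R=E\int_0^1Y_sr_s\,ds.$$
The processes $Z(x',\cdot)$ are martingales in a common filtration, with quadratic variations $F(x',\cdot)$. Write $\phi$ as $e^{-\kappa F}$ times a nondecreasing function, and apply Tanaka's formula successively to the finite maximum. This gives
$$dY_s=dN_s-\kappa Y_sr_s\,ds+dA_s,\qquad d\langle N\rangle_s=2JY_s^2r_s\,ds.$$
Here $N$ is a square-integrable martingale, $A$ is continuous and nondecreasing, and both start at zero. In particular,
$$EA_1=EY_1-Y_0+\kappa R.\tag{3.5}$$

We next apply Itô's formula to a function of $(Y,\bar Y)$, in the manner of Azéma and Yor (1979). For $0<\varepsilon\le1$ put $h=\log(1+1/\varepsilon)$ and
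$$G(y,z)=(1-\varepsilon h)z+\int_0^y\log\Big(1+\frac u{\varepsilon z}\Big)du.$$
Direct calculation gives $G(y,y)=hy$ and $G_z(y,y)=0$. For $0<y\le z$,
$$(1-\varepsilon h)z\le G\le z+hy,\qquad0\le G_y\le h,\qquad y-\varepsilon z\le y^2G_{yy}\le y.$$
Since $\bar Y$ increases only when $Y=\bar Y$,
$$EG(Y_1,\bar Y_1)=hY_0+E\int_0^1G_y\,(dA_s-\kappa Y_sr_s\,ds)+JE\int_0^1Y_s^2G_{yy}\,r_s\,ds.$$
Using (3.5) and $r_s\le1$, we conclude that
$$(1-\varepsilon h)E\bar Y_1\le JR+h(EY_1+\kappa R),\tag{3.6}$$
$$(1+\varepsilon J)E\bar Y_1\ge JR-h(EY_1+\kappa R).\tag{3.7}$$

Clearly $EY_1\le\Lambda^1(\phi)$ and $EY_sr_s\le\Lambda^s(\phi r)$. The induction hypothesis (3.1), with (3.4), gives
$$EY_1\le C\sum_{S\subset K'}J^{|S|}\nu_S(\phi),\qquad R\le C\sum_{S\subset K'}J^{|S|}\nu_{S\cup\{k\}}(\phi).\tag{3.8}$$
As $\Gamma$ increases to a dense set, $E\bar Y_1$ increases to $\Lambda(\phi)$. Thus (3.6) with $\varepsilon=1$ proves (3.1).

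For the rest of the proof, constants may depend on $a$. By (3.8) and $\kappa\le J$, we have $EY_1+\kappa R\le CB(\phi)$. Take $\varepsilon=\theta^{-a-2k-2}$ in (3.6) and (3.7). Since $E\bar Y_1\le C\theta^{2k}$,
$$|E\bar Y_1-JR|\le C\{B(\phi)\log\theta+\theta^{-a}\}.\tag{3.9}$$

It remains to evaluate $R$. Put $e(s)=B^s(\phi r)\log\theta+\theta^{-a-2}$. The induction hypothesis (3.2) gives
$$EY_sr_s\le\Lambda^s(\phi r)\le J^{k-1}\nu^s(\phi r)+Ce(s).$$
For the opposite bound take $\delta=8(4k+a+2)\theta^{-2}\log\theta$. Let $r_*$ be the function that Lemma 3.3 associates with $r(\cdot,s)$ on the section. By Lemma 3.2, the induction hypothesis and (3.3), in that order,
$$\begin{aligned}\liminf_\Gamma EY_sr_s&\ge\Lambda^s(\phi r_*)-C\theta^{-a-2}\\&\ge J^{k-1}\nu^s(\phi r_*)-Ce(s)\\&\ge J^{k-1}\nu^s(\phi r)-Ce(s).\end{aligned}$$
Multiply the two bounds by $J$ and integrate over $s$, using Fatou's lemma for the lower one. Together with (3.4) and (3.9), they yield (3.2). ∎

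## 4. Asymptotics for the general case.

From now on $F$ is an arbitrary copula and $k\ge2$. For nonempty $S\subset K$, let $F^S$ be the marginal of $F$ on the coordinates in $S$. Define
$$m_S(\lambda)=\frac{(8\lambda^2)^{|S|}}{2\lambda\sqrt{2\pi}}\,\nu_S\big(e^{-8\lambda^2(F-1/2)^2}\big)=(8\lambda^2)^{|S|-1}E\,g_{F^S}\Big(\frac12+\frac\xi{4\lambda}\Big).\tag{4.1}$$
Thus $m_S\le(8\lambda^2)^{|S|-1}$, and $\frac12\le m_{\{i\}}\le1$ for $\lambda\ge2$.

**THEOREM 4.1.** *There is a $C=C(k)$ such that, for every copula $F$ and every $\lambda\ge2$,*
$$\Big|e^{2\lambda^2}P\{M_F>\lambda\}-m_K(\lambda)\Big|\le C\,\frac{(\log\lambda)^{3/2}}\lambda\,m_K(\lambda)+C\log\lambda\sum_{\emptyset\ne S\subsetneq K}m_S(\lambda),\tag{4.2}$$
*and*
$$C^{-1}\max_{S\ne\emptyset}\frac{m_S(\lambda)}{(\log\lambda)^{|S|-1}}\le e^{2\lambda^2}P\{M_F>\lambda\}\le C\max_{S\ne\emptyset}m_S(\lambda).\tag{4.3}$$

Combining (4.2) with Lemma 2.1 and dominated convergence gives the following.

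**COROLLARY 4.1.** *Uniformly in $F$, as $\lambda\to\infty$,*
$$P\{M_F>\lambda\}=(8\lambda^2)^{k-1}e^{-2\lambda^2}\Big\{E\,g_F\Big(\frac12+\frac\xi{4\lambda}\Big)+O\Big(\frac{(\log\lambda)^{3/2}}\lambda\Big)\Big\}.\tag{4.4}$$
*Hence* (1.2) *holds for every $F$, and $c(F)>0$ if and only if $g_F(\frac12)>0$.*

To prove the theorem we decompose according to the location of the maximum. The monotonicity that we use goes back to Ylvisaker (1968). Changing measure at each candidate location is in the spirit of Siegmund and Yakir (2000).

PROOF OF THEOREM 4.1. Restricting $W_F$ to an edge through $\mathbf 1$ shows that $e^{2\lambda^2}P\{M_F>\lambda\}\ge1$. So both assertions are trivial for bounded $\lambda$, and we assume that $\lambda$ is large in terms of $k$. We first prove (4.2) and the upper bound in (4.3).

*Reduction to smooth $F$.* Every copula is a uniform limit of smooth copulas: mix its Bernstein polynomials with a vanishing proportion of the uniform d.f. By (1.4) the corresponding sheets are tight in $C(I^k)$, so they converge weakly to $W_F$. The quantities $m_S$ converge by (2.2), because the boundary of $\mathcal E$ involves ties and has probability zero. The inequalities therefore pass to the limit at continuity points of the law of $M_F$, and then to all $\lambda$ by right continuity. So let $F$ be smooth.

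*The location of the maximum.* Let $\Gamma\subset(0,1)^k$ be finite. Both $W_F$ and $L$ have almost surely unique maximisers on $\Gamma$. Fix $x\in\Gamma$, and put
$$p=F(x),\qquad a_-(y)=\mu([0,x]\setminus[0,y]),\qquad a_+(y)=\mu([0,y]\setminus[0,x]).$$
A covariance calculation shows that
$$Z^x(y)=Z(y)-Z(x)+a_-(y)\frac{Z(x)}p-a_+(y)\frac{Z(\mathbf 1)-Z(x)}{1-p}$$
is independent of $(Z(x),Z(\mathbf 1))$. Define
$$\rho_x(\alpha,\beta)=P\{Z^x(y)\le\alpha a_-(y)+\beta a_+(y)\text{ for all }y\in\Gamma\}.$$
This is nondecreasing in both arguments. Since
$$W_F(y)-W_F(x)=Z^x(y)-W_F(x)\Big\{\frac{a_-(y)}p+\frac{a_+(y)}{1-p}\Big\},$$
we have
$$P\{x\text{ maximises }W_F\text{ on }\Gamma\mid W_F(x)=u\}=\rho_x\Big(\frac up,\frac u{1-p}\Big).\tag{4.5}$$
The change of measure with density $L(x)$ adds $\theta p$ to $Z(x)$, and leaves $Z^x$ and $Z(\mathbf 1)-Z(x)$ unchanged. Hence
$$\pi_\theta(x):=E\{L(x);\ x\text{ maximises }L\text{ on }\Gamma\}=E\rho_x\Big(\frac\theta2+\frac{\xi_1}{\sqrt p},\ \frac\theta2+\frac{\xi_2}{\sqrt{1-p}}\Big).\tag{4.6}$$
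By monotonicity and Lemma 3.1, respectively,
$$\rho_x(\theta/2,\theta/2)\le4\pi_\theta(x),\qquad\sum_{x\in\Gamma}\pi_\theta(x)\le C\theta^{2k}.\tag{4.7}$$

*Restriction to the median region.* Set
$$\ell=\sqrt{\log\lambda},\quad\eta=k\ell/\lambda,\quad t=9k\ell,\quad\theta_\pm=4\lambda\pm4t,\quad e_\lambda=\frac{e^{-2\lambda^2}}{2\lambda\sqrt{2\pi}},$$
and let
$$\phi=\exp\{-8\lambda^2\min((F-\tfrac12)^2,\eta^2)\},\qquad\Gamma_0=\{x\in\Gamma:|F(x)-\tfrac12|\le\eta\}.$$
As a function of $F$, $\log\phi$ is Lipschitz with constant $\kappa=16k\lambda\ell$. So $\phi$ is admissible. Outside $\Gamma_0$ it equals $\lambda^{-8k^2}$ on $\Gamma$.

Recall that $\operatorname{var}W_F=\frac14-(F-\frac12)^2$. Lemma 3.1, applied to $4\lambda W_F$, and Markov's inequality give
$$P\{M_F>\lambda+1\}+P\Big\{\max_{\Gamma\setminus\Gamma_0}W_F>\lambda\Big\}\le C\lambda^{2k}e^{-2\lambda^2}(e^{-4\lambda}+\lambda^{-8k^2})\le Ce_\lambda/\lambda.$$
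For $x\in\Gamma_0$, the normal tail expansion gives
$$P\{W_F(x)>\lambda\}=e_\lambda\phi(x)\{1+O(\ell^4/\lambda^2)\}.$$
For such $x$ and $\lambda\le u\le\lambda+1$, both arguments in (4.5) lie within $4+8k\ell\le t$ of $2\lambda$. For all $u\ge\lambda$ they are at least $2\lambda-t$. Writing $\rho_x^\pm=\rho_x(2\lambda\pm t,2\lambda\pm t)$, we obtain
$$\Big(1-\frac C\lambda\Big)\sum_{\Gamma_0}\phi(x)\rho_x^-\le\frac{P\{\max_\Gamma W_F>\lambda\}}{e_\lambda}\le\Big(1+\frac C\lambda\Big)\sum_{\Gamma_0}\phi(x)\rho_x^++\frac C\lambda.\tag{4.8}$$

*Comparison with the unpinned sheet.* Let $\Xi=2\max(|\xi_1|,|\xi_2|)$, so that $P\{\Xi>t\}\le4e^{-t^2/8}$. On $\Gamma_0$ we have $\frac14\le p\le\frac34$. By (4.6) and (4.7),
$$\pi_{\theta_+}(x)\ge P\{\Xi\le t\}\rho_x^+,\qquad\pi_{\theta_-}(x)\le\rho_x^-+4E\{\pi_{4\lambda+2\Xi}(x);\Xi>t\}.$$
Summed over $x$, the last term is at most
$$CE\{(\lambda+\Xi)^{2k};\Xi>t\}\le C\lambda^{2k}e^{-t^2/16}\le C/\lambda.$$
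By (4.7) we also have $\sum_{\Gamma\setminus\Gamma_0}\phi\pi_{\theta_-}\le C/\lambda$.

Now $\sum_\Gamma\phi\pi_\theta=E(\phi L)(\hat x)$, where $\hat x$ maximises $L$ on $\Gamma$. This is at most $\Lambda_\theta(\phi)$. For a lower bound at $\theta=\theta_-$, take $\delta=8(4k+1)\theta^{-2}\log\theta$, and apply Lemma 3.2 to the triple $(1,\phi,e^{-\kappa\delta}\phi)$. This is permitted because $|F(x)-F(y)|\le d(x,y)$. It gives
$$\sum_\Gamma\phi\pi_\theta\ge e^{-\kappa\delta}E\max_\Gamma\phi L-C/\lambda,\qquad\kappa\delta=O(\ell^3/\lambda).$$
Insert these estimates in (4.8), and let $\Gamma$ increase to a dense set. The result is
$$\Big(1-\frac{C\ell^3}\lambda\Big)\Lambda_{\theta_-}(\phi)-\frac C\lambda\le\frac{P\{M_F>\lambda\}}{e_\lambda}\le\Big(1+\frac C\lambda\Big)\Lambda_{\theta_+}(\phi)+\frac C\lambda.\tag{4.9}$$

*Conclusion.* For $\theta=\theta_\pm$ we have $J=8\lambda^2\{1+O(\ell/\lambda)\}$ and $(\kappa/J)\log\theta=O(\ell^3/\lambda)$. The function $\phi$ differs from the integrand in (4.1) by at most $\lambda^{-8k^2}$. Therefore
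$$\frac{(8\lambda^2)^{|S|}}{2\lambda\sqrt{2\pi}}\nu_S(\phi)=m_S(\lambda)+O(1/\lambda),\qquad S\ne\emptyset,$$
and for $S=\emptyset$ the left side is $O(1/\lambda)$. Substituting (3.2), with $a=1$, in (4.9) proves (4.2). Substituting (3.1) proves the upper bound in (4.3). In both cases the additive remainders are absorbed by $m_{\{1\}}\ge\frac12$.

Finally, let $F$ again be arbitrary. Since $M_F\ge M_{F^S}$, applying (4.2) to $F^S$ with $|S|\ge2$ gives
$$m_S\le2e^{2\lambda^2}P\{M_F>\lambda\}+C\log\lambda\sum_{\emptyset\ne S'\subsetneq S}m_{S'}.$$
The lower bound in (4.3) follows by induction on $|S|$. ∎

REMARK. We do not know whether the logarithms in (4.3) can be removed.

## 5. The two-dimensional case.

When $k=2$, (4.2) reads
$$e^{2\lambda^2}P\{M_F>\lambda\}=m_K(\lambda)\{1+O(\lambda^{-1}(\log\lambda)^{3/2})\}+O(\log\lambda),\tag{5.1}$$
and $m_K$ can be computed from (2.3). This gives (1.3). It also gives the exact asymptotics whenever $m_K/\log\lambda\to\infty$, even if $c(F)=0$.

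**THEOREM 5.1.** (a) *For every $\beta\in(0,2)$ there is a bivariate copula $F$ with*
$$P\{M_F>\lambda\}\sim E(\xi^+)^\beta\,(2\lambda)^{2-\beta}e^{-2\lambda^2}.$$
(b) *If $H$ is the uniform d.f. on $[0,\frac12]^2\cup[\frac12,1]^2$, then*
$$P\{M_H>\lambda\}\sim\sqrt{2/\pi}\;\lambda\log\lambda\;e^{-2\lambda^2}.$$

PROOF. (a) Put $g(p)=p^\beta(1-p)$ and $\chi(p)=\exp\{-\int_{1/2}^pds/g(s)\}$. Then $\chi$ decreases to zero at 1, and $\chi''=\chi(1+g')/g^2\ge0$. So $\chi$ generates a bivariate Archimedean copula, to which Lemma 2.2(b) assigns the function $g$. Place this copula in the upper square, using Lemma 2.2(a) with $a=t=\frac12$. The resulting $F$ has $g_F=0$ below $\frac12$ and $g_F((1+p)/2)=g(p)/2$. Hence
$$m_K\sim4\lambda^2E(\xi^+/2\lambda)^\beta,$$
and (5.1) applies.

(b) A product of two independent uniform variables has d.f. $p+p\log(1/p)$. By (2.3),
$$g_H(p)=p\log\frac1{2p}\quad(p\le\tfrac12),\qquad g_H(p)=(p-\tfrac12)\log\frac1{2p-1}\quad(p>\tfrac12).$$
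The first range contributes $O(\lambda)$ to $m_K$. The second contributes $2\lambda\log\lambda\,E\xi^++O(\lambda)$. Apply (5.1). ∎

REMARK. The d.f. $H$ is example (3.24) of Adler and Brown (1986). Part (b) shows that the order $\lambda e^{-2\lambda^2}$ given in their (3.25) needs an extra factor $\log\lambda$. Part (a) confirms their suggestion about noninteger powers.

## 6. The best constant.

Define $C_k$ and $\gamma_k$ by
$$C_k=\sup_Fc(F)=\gamma_k\frac{4^{k-1}}{(k-1)!}.$$

**THEOREM 6.1.** *For every $k\ge2$,*
$$\lim_{\lambda\to\infty}\ \sup_F\frac{P\{M_F>\lambda\}}{\lambda^{2(k-1)}e^{-2\lambda^2}}=C_k.\tag{6.1}$$
*For $k\le4$ we have $\gamma_k=1$, so that $C_2=4$, $C_3=8$ and $C_4=32/3$. There is an absolute constant $\gamma<1$ such that*
$$(\log2)^{k-1}\le\gamma_k\le\gamma^k\qquad\text{for all }k\ge5.\tag{6.2}$$

The value for $k=2$ also follows from the comparison theorem of Adler and Brown together with the work of Hogan and Siegmund. The sequential description used below is a continuous relative of the counting arguments of Clarkson (1993) and Gärtner and Welzl (2001).

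PROOF. *The limit.* Let $p$ be a continuity point of $g_F$. Apply Lemma 2.2(a) with $t=(1+|2p-1|)^{-1}$ and $a=\frac12-tp$. Then $c(\tilde F)=(8t)^{k-1}g_F(p)$, and so
$$8^{k-1}g_F(p)\le(1+|2p-1|)^{k-1}C_k.$$
With (4.4), this bounds the upper limit in (6.1) by $C_k$. The lower limit is at least $c(F)$ for each $F$, which proves (6.1).

*A sequential description of $g_F$.* Reveal the points in (2.2) one at a time, as $y^l=X^{i_l}$. The index $i_l$ may be any measurable choice, among the unused indices, based on $y^1,\dots,y^{l-1}$. Put
$$D_0=I^k,\qquad D_l=\{z\in D_{l-1}:z_{i_l}\le y^l_{i_l}\},\qquad u_l=\mu(D_{l-1}\setminus D_l).$$
The event $\mathcal E$ holds exactly when $y^l\in D_{l-1}$ for all $l$ and the event
$$\mathcal E'=\{y^{l'}_{i_l}\le y^l_{i_l}\text{ whenever }l'<l\}$$
occurs. In that case $1-F(V)=\sum u_l$. Because the marginals have no atoms, the map $y^l\mapsto u_l$ carries the restriction of $\mu$ to $D_{l-1}$ into Lebesgue measure on $[0,1-u_1-\dots-u_{l-1}]$. Disintegrating at each step gives, for almost every $q\in(0,1)$,
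$$g_F(1-q)=\frac{q^{k-1}}{(k-1)!}\,Q_q(\mathcal E').\tag{6.3}$$
Under $Q_q$ the vector $u$ is uniform on $\{u\ge0:\sum u_l=q\}$. The points are then drawn in turn, $y^l$ from $\mu$ conditioned on $D_{l-1}$ and on the value of $u_l$. It follows at once from (6.3) that $\gamma_k\le1$.

We record two facts about this description. First, $\mathcal E'$ fails if, for some $l$,
$$u_{l+1}>\mu\{z\in D_l:z_{i_{l+1}}>y^l_{i_{l+1}}\}.\tag{6.4}$$
Second, put $s=q-u_1-\dots-u_{l-1}$ and $m=k-l+1$, and suppose that $m\ge4$. Given the earlier points, the pair $(y^l,u_{l+1})$ has density
$$(m-1)(m-2)s^{-2}\big(1-(u_l+u_{l+1})/s\big)_+^{m-3}\tag{6.5}$$
with respect to the product of $\mu$ on $D_{l-1}$ and Lebesgue measure on $[0,\infty)$.

*Dimensions at most four.* For $k=2$, the uniform law on the antidiagonal has $F(X)=0$, so $c(F)=4$ by (1.3).

For $k=4$, let $U$ be uniform on $(0,\frac14)$, and let $X$ be an independent, uniformly chosen cyclic shift of
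$$(U,\ \tfrac12-U,\ \tfrac12+U,\ 1-U).$$
For $k=3$, delete one coordinate of $X$. In both cases the marginals are uniform and $X_i+X_j\le\frac32$ for $i\ne j$. Consider the set of $x\in(0,1)^k$ with $x_i+x_j>\frac32$ for all $i\ne j$. There the events $\{X_i>x_i\}$ are disjoint, so $F(x)=1-\sum(1-x_i)$ and $\nu$ is Lebesgue measure. As $k\ge3$, this open set contains the relative interior of the simplex $\sum(1-x_i)=\frac12$. By Fatou's lemma, both one-sided limits of $g_F$ at $\frac12$ are at least $2^{1-k}/(k-1)!$. Hence $\gamma_k=1$.

*Strict inequality for $k\ge5$.* Five of the events $\{X_i>0.76\}$ have total probability $1.2$. By Bonferroni's inequality, some pair $i,j$ satisfies
$$P\{X_i>0.76,\ X_j>0.76\}\ge0.02.$$
Choose $i_1=i$ and $i_2=j$. Then (6.4) holds whenever $y^1_i,y^1_j>0.76$ and $0.24<u_2<0.245$. On this event $u_1+u_2<0.485$. For $q\ge0.495$, (6.5) bounds its probability below by a positive number depending only on $k$. Thus $\gamma_k<1$.

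*Exponential decay.* In this paragraph $c$ is absolute. Let $k$ be large and $0.4\le q\le0.6$, so that $\mu(D_l)\ge0.4$ for every $l$. At each odd step $l\le k/4$, consider for the unused indices $i$ the sets
$$B_i=\big\{x\in D_{l-1}:\mu\{z\in D_{l-1}:z_i>x_i\}<4/k\big\}.$$
Each has mass $4/k$, and there are at least $k/2$ of them. The sets $B_i\setminus\bigcup_{j\ne i}B_j$ are disjoint, so one of them has mass at most $2/k$. Take its index $i$ as $i_l$. If $y^l$ falls in some other $B_j$, take $i_{l+1}=j$. Then (6.4) holds when
$$y^l\in B_i\cap\bigcup_{j\ne i}B_j\qquad\text{and}\qquad4/k<u_{l+1}<5/k.$$
This set has product measure at least $2/k^2$. If $s\ge0.1$, the density (6.5) on it is at least $(m-1)(m-2)(1-90/k)^k\ge ck^2$. So while $s\ge0.1$, each such pair of steps violates $\mathcal E'$ with conditional probability at least $c$. Therefore
$$Q_q(\mathcal E')\le(1-c)^{\lfloor k/8\rfloor}+Q_q\{u_1+\dots+u_{\lfloor k/4\rfloor}>3q/4\}.$$
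The last term is the probability that a binomial variable with parameters $k-1$ and $\frac34$ is less than $\lfloor k/4\rfloor$. This is exponentially small in $k$. Since also $\gamma_k<1$ for each $k\ge5$, the upper bound in (6.2) follows.

For the lower bound take independent coordinates. Lemma 2.2(b), with $\chi=-\log$, gives $c(F)=(4\log2)^{k-1}/(k-1)!$. ∎

## 7. A moderate deviation theorem.

Because Theorem 4.1 is uniform in $F$, it transfers to $T_n$ by coupling. We have not tried to optimise the range of $\lambda$. For regular $F$, Chan and Lai (2006) cover a wider one.

**THEOREM 7.1.** *Inequality* (4.2), *and hence* (4.4), *holds with $T_n$ in place of $M_F$, uniformly in $F$ and in $2\le\lambda\le n^{1/(120k)}$. Consequently* (1.2) *and* (6.1) *hold for $T_n$ as $\lambda\to\infty$ in this range.*

We use the inequality of Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006). A sum of independent centred vectors in $\mathbb R^N$, each of Euclidean norm at most $b$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $\varepsilon$ with probability at most
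$$c_1N^2\exp\{-c_2\varepsilon/(N^2b)\}.$$
Here $c_1$ and $c_2$ are absolute.

PROOF. Write $\alpha_n=\sqrt n(F_n-F)$, and set
$$m=\lceil n^{1/(10k)}\rceil,\qquad\varepsilon=m^{-1/4},\qquad\Gamma=\{1/m,2/m,\dots,1\}^k.$$
Each of the following three statements fails with probability at most $Ce^{-c\sqrt m}$.

First, $\max_\Gamma|\alpha_n-W_F|\le\varepsilon$ under a suitable coupling. This is Zaitsev's inequality with $N=m^k$ and $b=\sqrt{N/n}$.

Second, $M_F\le\max_\Gamma W_F+\varepsilon$. This follows from (1.4), by applying the entropy bound and the Borell–TIS inequality on each cell of the grid.

Third, $T_n\le\max_\Gamma\alpha_n+2\varepsilon$. Indeed, rounding $x$ upwards to the grid of mesh $1/(mn)$ lowers $\alpha_n$ by at most $k/(m\sqrt n)\le\varepsilon$. By Bernstein's inequality, rounding a given point of that grid upwards to $\Gamma$ lowers $\alpha_n$ by more than $\varepsilon$ with probability at most $\exp\{-\varepsilon^2/(2k/m+\varepsilon/\sqrt n)\}$. There are only $(mn+1)^k$ such points.

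In the stated range, $\varepsilon\le\lambda^{-3}$ and $\sqrt m\ge\lambda^6$. Hence
$$P\{M_F>\lambda+3\lambda^{-3}\}-Ce^{-c\lambda^6}\le P\{T_n>\lambda\}\le P\{M_F>\lambda-3\lambda^{-3}\}+Ce^{-c\lambda^6}.$$
By the first expression in (4.1), shifting $\lambda$ by $3\lambda^{-3}$ multiplies each $e^{-2\lambda^2}m_S(\lambda)$ by $1+O(\lambda^{-2})$. Theorem 4.1 now gives the result for large $\lambda$. For bounded $\lambda$ it is trivial. ∎
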